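# Tilted Probing and the Number of Linear Solves Needed for the Trace of a Displaced Matrix Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probing with displacements, due to Switzer, Stathopoulos, Romero, Laeuchli and Orginos, estimates the sum of the entries of $A^{-1}$ that lie at a fixed lattice offset of length $p$. It colors a symmetrized graph and solves one linear system per color, so a clique of that graph bounds its cost from below. However, the entries to be removed are not placed symmetrically about the wanted ones.

We ask whether the symmetrization costs solves. We consider large lattices, and methods that see $A^{-1}$ only through solves and know only that its entries decay exponentially. We introduce *tilted probing*, which puts reciprocal exponential weights on the left and right probing vectors, and we prove a lower bound for all adaptive randomized methods. Together they determine the least number of solves for every displacement and every sign-invariant decay norm, up to constants that depend on the dimension and the decay rate. For a displacement along an axis, the leading constant depends on the boundary conditions. With decay $\kappa^{\text{graph distance}}$ and $k\ge p$, an error $O(\kappa^{k+1})$ as $\kappa\to0$ requires the full clique bound on a torus, whatever the method. On an open lattice the optimum is asymptotically half of that bound as $p\to\infty$, for every fixed $k-p$ in two or three dimensions and for $k-p\in\{0,1,2,3,5\}$ in four. With Euclidean decay in four dimensions, tilting beats every ordinary coloring even on the torus, when $k\to\infty$ and $p/k$ has a limit in $(0.55,1)$.

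## 1 Introduction

Many calculations in statistics and in lattice quantum chromodynamics (LQCD) need the trace of the inverse of a large matrix $A$. The usual tool is the Hutchinson estimator [12], which averages $z^TA^{-1}z$ over random sign vectors $z$. Each sample costs one linear solve, and the variance comes from the off-diagonal entries of $A^{-1}$.

When these entries decay with distance, probing removes the largest of them by giving nearby sites different colors and using one vector per color [18]. Hierarchical probing nests such colorings [16]. Frommer, Rinelli and Schweitzer analyze the variance of stochastic probing [8], and Papace et al. reduce the number of colors with multiplier-based colorings [14]. These works treat the ordinary trace.

Switzer et al. [17] extended probing to the sum of the entries $A^{-1}_{x,x+\vec p}$, which arises in nonlocal disconnected diagrams. The large entries now sit on one side of the wanted ones, so the graph of conflicts is directed. They symmetrize it, color it, and bound the number of colors from below by an explicit clique. They leave the case of Euclidean decay open.

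Lower bounds on matrix-vector products are known for the trace of a general positive semidefinite matrix [13, 20] and for recovering entries on a given sparsity pattern [1]. They do not use lattice decay or displacement. We know of no earlier bound on the cost of a displaced trace that applies beyond colorings.

In this paper we ask how many solves a displaced trace needs, and whether the symmetrization wastes any. A solve fixes only the right vector in $\tilde z^TA^{-1}z$, and the left vector is free. We use this freedom to tilt the estimator, and we prove a lower bound that accounts for every other use of it. In the black-box model of Section 2.2 we obtain the following.

- Up to constants, the cost is given by the volume of the "ellipsoid" $\|v\|+\|v-\vec p\|\le k$, where $e^{-\gamma k}$ is the required error per site and $\gamma$ is the decay rate. A rescaled formula covers $k<\|\vec p\|+1$ (Theorem 3.4).
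- For graph distance, an axial displacement with $k\ge p$, and the limit of fast decay, the clique bound of [17] holds for *every* method on a large torus. On an open lattice tilted probing can break it (Theorem 3.5).
- For Euclidean distance, an axial displacement, and $k\to\infty$ with $p/k\to\tau<1$, tilted probing is optimal up to the lattice sphere packing density. Periodicity multiplies both bounds by $1+\tau$ (Theorem 3.6).
- With a fixed number of solves, at least $3^d$ in $d$ dimensions, tilting lowers the worst-case variance of an ordinary coloring by a factor exponential in the axial displacement (Theorem 4.1).

Section 2 gives notation and the model. Section 3 presents the method and the bounds. Section 4 compares them with ordinary colorings, and Section 5 concludes.

## 2 Background

Let $d\ge2$, $\Lambda=\{0,\dots,L-1\}^d$ and $N=L^d$. We write points of $\mathbb R^d$ as $v=(v_1,v')$. Let $\|\cdot\|$ be a norm that is invariant under sign changes of the coordinates and satisfies $\|e_i\|=1$ for all $i$. The distance between two real points is

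$$\delta(x,y)=\|x-y\|\quad\text{(open lattice)},\qquad \delta(x,y)=\min_{n\in\mathbb Z^d}\|x-y+Ln\|\quad\text{(torus)}.$$

By sign invariance, the minimum is attained by reducing each coordinate to $[-L/2,L/2]$.

Fix a displacement $\vec p\in\mathbb Z^d$ and put $p=\|\vec p\|$. We call it *axial* if $\vec p=pe_1$. Let $Y$ be the set of $y\in\Lambda$ with $y-\vec p\in\Lambda$, so that $Y=\Lambda$ on the torus. With $G=A^{-1}$ real, the displaced trace is

$$T=\sum_{y\in Y}G_{y-\vec p,\,y}.$$

### 2.1 Probing with Displacements

A $(p,k)$-coloring [17] gives different colors to distinct sites $u,y$ whenever $\delta(u-\vec p,y)\le k$. The resulting estimator contains no unwanted entry of $G$ at distance $k$ or less.

Consider the $\ell_1$ norm, an axial displacement, and integers $k\ge p$, and put $r=k-p$. Let $D_r$ be the set of $v'$ with $2\|v'\|_1\le r$, taken from $\mathbb Z^{d-1}$ if $r$ is even and from $\mathbb Z^{d-1}+(\frac12,0,\dots,0)$ if $r$ is odd. The lower bound on the number of colors in [17, Section 3.2] can be written as

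$$\mathrm{cl}(p,k)=\sum_{v'\in D_r}\bigl(k+p+1-2\|v'\|_1\bigr).\tag{1}$$

For even $r$ this counts their clique $C(d,\alpha,\beta)$ line by line, where $\alpha=\lfloor\frac{k+p}2\rfloor$ and $\beta=\lfloor\frac r2\rfloor$. For odd $r$, the shifted points of norm $j+\frac12$ are as many as the points of norm $j$ in $\mathbb Z^{d-1}$ and $\mathbb Z^{d-2}$ together. This gives their value $|C(d,\alpha,\beta)|+|C(d-1,\alpha,\beta)|$.

### 2.2 The Cost of a Trace

In LQCD the matrix is drawn from an ensemble, so we allow $G$ to be random. Our only assumption is that, for a given $\gamma>0$,

$$\mathbb E\,G_{xy}^2\le e^{-2\gamma\delta(x,y)}\qquad\text{for all }x,y.\tag{2}$$

This includes fixed matrices with entrywise decay. For example, let $A=I-\kappa H$ with $0<\kappa<1$, where $H$ couples nearest neighbors and $\|H\|_2\le1$. The Neumann series shows that $(1-\kappa)A^{-1}$ satisfies (2) for the $\ell_1$ norm, with $e^{-\gamma}=\kappa$.

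A *method with $m$ solves* chooses $m$ vectors $z$, and for each it receives either $Gz$ or $G^Tz$. It then returns an estimate $\hat T$. It may be adaptive, randomized, nonlinear and biased. Define

$$R(m)=\liminf_{L\to\infty}\ \inf_{\text{methods}}\ \sup_{G\text{ satisfying (2)}}\ \frac{\mathbb E(\hat T-T)^2}{N},$$

and let $m(\vec p,k)$ be the least $m\ge1$ with $R(m)\le e^{-2\gamma k}$. The wanted entries have size at most $e^{-\gamma p}$, so $k-p$ measures the accuracy relative to that size.

This is a black-box model. Our lower bounds do not apply to methods that also use the entries of $A$, or a symmetry of $G$. Our upper bounds hold for all large $L$ on open lattices. On the torus, some of them need $L$ to be a multiple of a tile size.

### 2.3 Exponential Weights

Conjugating an operator by exponential weights is the Combes–Thomas argument for decay [3]. In LQCD it is used as distance preconditioning, to solve accurately for small entries of a propagator [5]. Exponential tilting is also a classical form of importance sampling [15]. Hatano and Nelson [11] studied an imaginary vector potential, which such a conjugation removes on an open chain but not on a ring. We apply these ideas to the variance of probing.

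## 3 Probing with Tilts

Proofs of all numbered statements are given in Appendix A.

### 3.1 Tilted Probing Algorithm

Choose a partition of $Y$ into colors $S_1,\dots,S_m$ and a *tilt* $\varphi:Y\to\mathbb R$.

1. Draw independent random signs $\xi_y$, $y\in Y$.
2. For $y\in S_j$, set $z_j(y)=\xi_ye^{\gamma\varphi(y)}$ and $\tilde z_j(y-\vec p)=\xi_ye^{-\gamma\varphi(y)}$. All other entries are zero.
3. Solve the $m$ systems and return $\hat T=\sum_j\tilde z_j^TGz_j$.

The choice $\varphi=0$ is ordinary probing. Write $y\sim u$ when $y\ne u$ have the same color.

**Lemma 3.1.** *Tilted probing is unbiased for every $G$ and every $\varphi$. Under (2),*

$$\mathbb E(\hat T-T)^2\le2\sum_{u\in Y}\sum_{y\sim u}e^{-2\gamma\left(\delta(u-\vec p,\,y)-\varphi(y)+\varphi(u)\right)}.\tag{3}$$

*If the entries of $G$ are independent, centered, and attain (2), then (3) holds with equality and without the factor 2.*

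On an open lattice take $\varphi(y)=\mu\cdot y$. The distance in the exponent of (3) becomes $f_\mu(y-u)$, where

$$f_\mu(v)=\|\vec p+v\|-\mu\cdot v .$$

If the colors are the cosets of a sublattice $\Gamma\subset\mathbb Z^d$, the variance per site is at most

$$2\sum_{v\in\Gamma\setminus\{0\}}e^{-2\gamma f_\mu(v)}.\tag{4}$$

On the torus, (4) holds when $\mu=0$ and $L\mathbb Z^d\subset\Gamma$.

A tilt along $\vec p$ shrinks the large entries on one side of the wanted entry and enlarges the small entries on the other. A linear tilt requires no exponentially large numbers. It amounts to ordinary probing of $D^{-1}AD$ with $D=\mathrm{diag}(e^{\gamma\mu\cdot x})$, followed by multiplication by $e^{-\gamma\mu\cdot\vec p}$. For a nearest-neighbor operator this only rescales the forward and backward hopping terms. On the torus a linear tilt is not periodic, and must be cut into pieces.

### 3.2 Lower Bound on the Number of Solves

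Let

$$s(v)=\|v\|+\|v-\vec p\|$$

be the length of the path from $0$ to $\vec p$ through $v$. For $\eta\in\mathbb R^{d-1}$, let $\nu_\eta$ be Lebesgue measure in $v_1$ times counting measure on $v'\in\eta+\mathbb Z^{d-1}$.

**Theorem 3.2.** *For every $m\ge1$ and every $\eta$,*

$$m\ \ge\ \int\frac{\omega(v)}{1+R(m)\,e^{2\gamma s(v)}}\,d\nu_\eta(v).\tag{5}$$

*Here $\omega=1$ is allowed for either boundary condition. On the torus, $\omega(v)=1+\partial_1\|v\|$ is also allowed. Averaging over $\eta\in[0,1)^{d-1}$ gives the same bounds with Lebesgue measure.*

The proof distributes the $m$ solves, as leverage scores, over the sites around an arbitrary center. An accurate method must spend nearly a full unit on each site with $s(v)<k$. On a torus there is a further constraint. A log-determinant returns to its starting value when the center travels once around the lattice, and this forces the leverage to balance, on average, on the two sides of the center.

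### 3.3 Arbitrary Displacements

Let $V(k)=\mathrm{vol}\{v:s(v)\le k\}$. For $t>0$ define the symmetric convex body

$$K_t=\{v:\|\vec p+v\|+\|\vec p-v\|\le2p+2t\}.$$

It has volume $2^dV(p+t)$, and we denote its norm by $|\cdot|_t$. The next lemma says that a single tilt makes the decay symmetric about the wanted entry, up to a constant. It is a relative of the cap lemmas of Ewald, Larman and Rogers [7].

**Lemma 3.3.** *Let $\mu$ be the centroid of the cap $Q=\{\nu:\|\nu\|_*\le1,\ \nu\cdot\vec p\ge p-t\}$ of the dual unit ball. Then, for all $v$,*

$$f_\mu(v)\ge p-t+\frac{t\,|v|_t}{d+1}.$$

**Theorem 3.4.** *For either boundary condition, and with constants that depend only on $d$ and $\gamma$,*

$$m(\vec p,k)\asymp\begin{cases}V(k)&\text{if }k\ge p+1,\\ 1+V(p+1)\,e^{-2\gamma(p+1-k)}&\text{if }k\le p+1.\end{cases}$$

*Tilted probing attains the upper bounds. Moreover, for every $m\ge3^d$ it achieves a variance per site of at most*

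$$C\,V(p+1)\,e^{-2\gamma p}/m.\tag{6}$$

Put $r=k-p$ and suppose $1\le r\le p$. For the $\ell_1$ norm, $V(k)\asymp\prod_i(|p_i|+r)$. The cost is therefore of order $pr^{d-1}$ along an axis, but of order $p^d$ along the main diagonal. For the Euclidean norm, with $v_d$ the volume of the unit ball,

$$V(k)=2^{-d}v_d\,k\,(k^2-p^2)^{(d-1)/2},\tag{7}$$

so the cost is of order $p^{(d+1)/2}r^{(d-1)/2}$ in every direction. A cost linear in $p$ thus depends on the displacement pointing at a corner of the $\ell_1$ ball.

### 3.4 Graph Distance

Take the $\ell_1$ norm, an axial displacement, and $\kappa=e^{-\gamma}$. A $(p,k)$-coloring has root mean square error $O(\kappa^{k+1})$ per site as $\kappa\to0$. Let $m_k$ be the least number of solves with which any method does so, that is, the least $m$ with $R(m)=O(\kappa^{2k+2})$.

Put $a_r=|D_r|$. Let $n_r$ be the least index of a sublattice of $\mathbb Z^{d-1}$ whose nonzero vectors have $\ell_1$ norm at least $r+1$.

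**Theorem 3.5.** *Let $k\ge p\ge0$ be integers, $r=k-p$ and $h=p+\lfloor r/2\rfloor+1$. Then*

$$\begin{aligned}\mathrm{cl}(p,k)&\le m_k\le n_r(h+p)&&\text{on the torus},\\ \mathrm{cl}(p,k)-p\,a_r&\le m_k\le n_rh&&\text{on the open lattice}.\end{aligned}$$

The equality $n_r=a_r$ holds when $\mathbb Z^{d-1}$ has a perfect or diameter-perfect lattice code in the Lee metric [6, 9]. This is the case for $r\le1$ in every dimension, and for every $r$ when $d\le3$. It is also the case for $d=4$ and $r=2,3,5$, using the kernels of

$$x+2y+3z \bmod 7,\qquad x+3y+5z\bmod 12,\qquad x+7y+11z\bmod 38.$$

When $n_r=a_r$, the gap in each line of the theorem is $\sum_{v'\in D_r}(2\|v'\|_1-\lceil r/2\rceil)$, which does not depend on $p$. Hence

$$m_k=2a_rp+O_{d,r}(1)\ \text{ on the torus},\qquad m_k=a_rp+O_{d,r}(1)\ \text{ on the open lattice}.$$

In these cases the symmetrization costs a factor of two on an open lattice, and at most a bounded number of solves on a torus. The distinction persists however large the lattice is. The gap vanishes in the following cases.

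| Case | Torus | Open lattice |
|---|---|---|
| $k=p$ | $2p+1$ | $p+1$ |
| $k=p+1$ | $4p+2$ | $2p+2$ |
| $d=2$, $k-p$ odd | $(k+1-p)(k+1+3p)/2$ | $\bigl((k+1)^2-p^2\bigr)/2$ |

*Table 1: Exact values of $m_k$, over all methods.*

### 3.5 Euclidean Distance

For the Euclidean norm and an axial displacement, the tilt $\mu=(p/k)e_1$ symmetrizes the problem exactly. Squaring the inequality $f_\mu(v)\le k$ gives

$$\{v:f_\mu(v)\le k\}=\mathcal E:=\Bigl\{v:\frac{v_1^2}{k^2}+\frac{\|v'\|^2}{k^2-p^2}\le1\Bigr\},\qquad k>p.\tag{8}$$

The two displaced balls of [17] are replaced by one centered ellipsoid. Let $\Delta_d$ be the greatest density of a lattice sphere packing in $\mathbb R^d$.

**Theorem 3.6.** *Take the Euclidean norm and an axial displacement. Fix $d$ and $\gamma$, and let $k\to\infty$ with $p/k\to\tau\in[0,1)$. Put $b_\tau=1$ on the open lattice and $b_\tau=1+\tau$ on the torus. Then*

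$$(1-o(1))\,b_\tau V(k)\ \le\ m(\vec p,k)\ \le\ (1+o(1))\,\frac{b_\tau V(k)}{\Delta_d},$$

*and tilted probing attains the upper bound.*

The ratio of the two bounds does not depend on the displacement or on the boundary condition. It is about $1.10$, $1.35$ and $1.62$ for $d=2,3,4$ [4].

## 4 Comparisons to Other Methods

All comparisons in this section follow from the theorems. We have run no numerical experiments.

### 4.1 A Small Number of Solves

**Theorem 4.1.** *Let the displacement be axial, $1\le m\le2p-1$ and $q=\lfloor2p/(m+1)\rfloor$. For either boundary condition, untilted probing with any $m$ colors has worst-case variance per site at least $(1-o(1))\,e^{-2\gamma(p-q)}/m$ as $L\to\infty$.*

Compare this with (6), where $V(p+1)=O((p+1)^d)$. For fixed $m\ge3^d$, the variance of an ordinary coloring, relative to $e^{-2\gamma p}$, grows exponentially in $p$. That of tilted probing grows polynomially.

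### 4.2 Number of Solves in Four Dimensions

Table 2 evaluates Theorem 3.5 for some parameters used in [17]. The greedy colorings there had to fit tiles whose sides are powers of two. Our upper bounds on the torus use tiles of other sizes.

| $(p,k)$ | Greedy colors in [17] | $m_k$, torus | $m_k$, open lattice |
|---|---|---|---|
| $(8,8)$ | 30 | 17 | 9 |
| $(8,9)$ | 52 | 34 | 18 |
| $(8,10)$ | 264 | 121 to 126 | 65 to 70 |
| $(7,10)$ | 256 | 184 to 192 | 100 to 108 |
| $(5,10)$ | 1976 | 446 to 494 | 256 to 304 |

*Table 2: Bounds for $d=4$. The lower bound on the torus is the clique bound (1).*

With Euclidean decay, tilting also helps on the torus. Since $\Delta_4=\pi^2/16$, Theorem 3.6 shows that $(\frac12+o(1))(k+p)(k^2-p^2)^{3/2}$ solves suffice there.

**Theorem 4.2.** *In the setting of Theorem 3.6, let $d=4$ and $\tau>0$, and consider a large torus. Untilted probing with worst-case variance per site at most $e^{-2\gamma k}$ needs at least $(\sqrt2-o(1))\,p\,(k^2-p^2)^{3/2}$ colors.*

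The ratio of the two counts tends to $2\sqrt2\,\tau/(1+\tau)$. This exceeds 1 for $\tau>0.55$ and approaches $\sqrt2$ as $\tau\to1$.

## 5 Conclusion

The left and right probing vectors for a displaced trace need not carry the same weights. Reciprocal exponential weights keep the estimator unbiased and make it optimal up to constants in the black-box model. How much they save over an ordinary coloring depends on the budget, on the decay norm, and on whether the lattice is periodic along the displacement.

Several questions remain. We have not closed the packing gap in Theorem 3.6 or the remaining gaps in Theorem 3.5. The best tilt depends on $\vec p$, and we have not optimized one set of solves for several displacements. Finally, our bounds concern the worst case under (2). The gain on an LQCD ensemble, especially after deflation, has to be measured.

## Appendix A

*Proof for Lemma 3.1:* Put $X_{uy}=e^{\gamma(\varphi(y)-\varphi(u))}G_{u-\vec p,y}$. The terms of $\hat T$ with $u=y$ sum to $T$, so

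$$\hat T-T=\sum_u\sum_{y\sim u}\xi_u\xi_yX_{uy}.$$

Given $G$, this has mean zero. Its variance is the sum of $(X_{uy}+X_{yu})^2$ over unordered pairs of equal color. The inequality $(a+b)^2\le2a^2+2b^2$ and (2) give (3). For independent centered entries, the cross terms have mean zero. $\square$

*Proof for Theorem 3.2:* Write $R=R(m)$, which is finite by Lemma 3.1. Put $\sigma_{xy}=e^{-\gamma\delta(x,y)}$ and $\sigma=e^{-\gamma p}$, and take $L$ so large that $\delta(0,\vec p)=p$.

*Step 1: reduction to a matrix of rank $m$.* Let $g_0$ and all $g_{xy}$ be independent standard normal variables, and let $\lambda=N^{-1/2}$. Set $G_{xy}=\sigma_{xy}g_{xy}$ for the unwanted entries, and

$$G_{y-\vec p,y}=\sigma\bigl(\sqrt{1-\lambda}\,g_{y-\vec p,y}+\sqrt\lambda\,g_0\bigr),\qquad y\in Y.$$

This $G$ satisfies (2) and is almost surely invertible. Write $T=\langle\Pi,G\rangle$, where $\Pi$ is the 0/1 matrix of wanted positions.

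We use the standard argument that adaptivity does not help for Gaussian problems [19]. Fix the random choices of the method. After each answer $G$ is conditionally Gaussian, and its conditional covariance depends only on the queries made. By induction, the final covariance is the one obtained by fixing the same queries in advance.

The conditional variance of $T$ is therefore the minimum of $J(M)=\mathbb E\langle\Pi-M,G\rangle^2$ over matrices $M=\sum_{j\le m}\tilde z_jz_j^T$ in which one factor of each term is the $j$th query. Such matrices have rank at most $m$. Thus every method has mean squared error at least $\inf_{\mathrm{rank}\,M\le m}J(M)$.

Along a sequence $L\to\infty$ we may now choose $M$ of rank at most $m$ with $J(M)\le N(R+o(1))$. For $y\in Y$ and $x=y-\vec p$, put

$$\theta_y=M_{xy},\qquad\rho_y=\sum_{y'\ne y}\sigma_{xy'}^2M_{xy'}^2 .$$

Then

$$J(M)\ge\sum_y\rho_y+(1-\lambda)\sigma^2\sum_y(1-\theta_y)^2+\lambda\sigma^2\Bigl(\sum_y(1-\theta_y)\Bigr)^2 .$$

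The last term gives $\sum(1-\theta_y)=O(N^{3/4})$. Since $|Y|=N(1-o(1))$, we get

$$\sum\theta_y=N(1+o(1)),\qquad\sum\theta_y^2=N(1+o(1))+\sum(1-\theta_y)^2.$$

The first two terms give $\sum\rho_y+\sigma^2\sum(1-\theta_y)^2\le N(R+o(1))$. Hence, uniformly for bounded $E\ge\sigma^{-2}$,

$$\sum_{y\in Y}(\theta_y^2+E\rho_y)\le N(1+ER+o(1)).\tag{9}$$

*Step 2: leverage scores.* Factor $M=WZ^T$, where $Z$ has full column rank $m'\le m$ and rows $\zeta_y^T$. For a real point $c$ define

$$H_c=\sum_{y\in\Lambda}e^{-2\gamma\delta(c,y)}\zeta_y\zeta_y^T,\qquad\ell_c(y)=e^{-2\gamma\delta(c,y)}\zeta_y^TH_c^{-1}\zeta_y .$$

The matrix $H_c$ is positive definite, $\ell_c(y)\ge0$, and $\sum_y\ell_c(y)=m'$.

Let $y\in Y$ and $x=y-\vec p$, and let $b^T$ be row $x$ of $W$. The triangle inequality $\delta(c,y')\ge\delta(x,y')-\delta(c,x)$ gives

$$b^TH_cb=\sum_{y'}e^{-2\gamma\delta(c,y')}M_{xy'}^2\le e^{-2\gamma\delta(c,y)}\theta_y^2+e^{2\gamma\delta(c,x)}\rho_y .$$

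By Cauchy–Schwarz, $\theta_y^2=(b^T\zeta_y)^2\le(\zeta_y^TH_c^{-1}\zeta_y)(b^TH_cb)$. For $c=y-v$ we have $\delta(c,y)+\delta(c,x)\le s(v)$, and so

$$\theta_y^2\le\ell_{y-v}(y)\,\bigl(\theta_y^2+e^{2\gamma s(v)}\rho_y\bigr).$$

Take square roots, sum over $y$, and apply Cauchy–Schwarz again. Since $s(v)\ge p$, we may use (9) with $E=e^{2\gamma s(v)}$ to obtain

$$\sum_{y\in Y}\ell_{y-v}(y)\ge\frac{N(1-o(1))}{1+Re^{2\gamma s(v)}},\tag{10}$$

uniformly for $v$ in any fixed cube $\Omega=[-B,B]^d$.

*Step 3: averaging over the center.* The points $y-v$ with $y\in Y$ and $v\in\Omega$ lie in a set of $\nu_{-\eta}$-measure $N(1+o(1))$. Integrating $\sum_y\ell_c(y)\le m$ over this set gives

$$mN(1+o(1))\ge\int_\Omega\sum_{y\in Y}\ell_{y-v}(y)\,d\nu_\eta(v).$$

Insert (10), let $L\to\infty$, and then let $B\to\infty$. This proves (5) with $\omega=1$.

On the torus, $\log\det H_c$ is a periodic Lipschitz function of $c_1$. For almost every $c_1$,

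$$\frac{\partial}{\partial c_1}\log\det H_c=-2\gamma\sum_y\ell_c(y)\,\frac{\partial\delta(c,y)}{\partial c_1}.$$

The integral of this derivative around each circle is zero. Therefore

$$mN\ge\int\sum_y\Bigl(1-\frac{\partial\delta(c,y)}{\partial c_1}\Bigr)\ell_c(y)\,d\nu_{-\eta}(c),$$

where $c$ ranges over the torus. Every term is nonnegative, because $\|e_1\|=1$. Keep only the terms with $c=y-v$ and $v\in\Omega$. For large $L$ their weight is $1+\partial_1\|v\|$. Now (10) and the same limits finish the proof. $\square$

*Proof for Lemma 3.3:* The cap $Q$ is a convex body. For $\nu\in Q$ we have $\|\vec p+v\|\ge\nu\cdot(\vec p+v)\ge p-t+\nu\cdot v$. Thus

$$f_\mu(v)\ge p-t+\max_{\nu\in Q}(\nu-\mu)\cdot v .$$

Minkowski's centroid inequality [2] states that the last maximum is at least $1/(d+1)$ times the width $\max_{\nu,\nu'\in Q}(\nu-\nu')\cdot v$. By homogeneity, it suffices to show that this width is at least $t$ when $|v|_t=1$.

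Choose $\nu_0,\nu_\pm$ in the dual unit ball with $\nu_0\cdot\vec p=p$ and $\nu_\pm\cdot(\vec p\pm v)=\|\vec p\pm v\|$. Put $\epsilon_\pm=p-\nu_\pm\cdot\vec p\ge0$. Since $\|\vec p+v\|+\|\vec p-v\|=2p+2t$,

$$(\nu_+-\nu_-)\cdot v=2t+\epsilon_++\epsilon_-.$$

With $\theta=t/(t+\epsilon_++\epsilon_-)$, both points $(1-\theta)\nu_0+\theta\nu_\pm$ lie in $Q$. Their difference has inner product $\theta(2t+\epsilon_++\epsilon_-)\ge t$ with $v$. $\square$

*Proof for Theorem 3.4:* For the lower bounds use (5) with Lebesgue measure, $\omega=1$ and $R(m)\le e^{-2\gamma k}$. Restricting the integral to $s\le k$ gives $m\ge V(k)/2$. If $k\le p+1$, restricting it to $s\le p+1$ gives $m\ge\frac12V(p+1)e^{-2\gamma(p+1-k)}$.

For the upper bounds, first consider the open lattice. Let $t\ge1$ and take $\mu$ from Lemma 3.3. The body $K_t$ contains $[-1/d,1/d]^d$. Placing a unit cube at each lattice point therefore gives

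$$|\lambda K_t\cap\mathbb Z^d|\le(\lambda+d/2)^d\,2^dV(p+t)\qquad(\lambda>0).\tag{11}$$

(a) Suppose $k\ge p+1$, and take $t=k-p$. Color greedily so that $|y-u|_t>\lambda$ whenever $y\sim u$. This needs at most $|\lambda K_t\cap\mathbb Z^d|$ colors. The translates of $\frac\lambda2K_t$ by the sites of one color are disjoint. So, for fixed $u$, at most $(2j+3)^d$ of these sites satisfy $|y-u|_t\le(j+1)\lambda$. By Lemmas 3.1 and 3.3, the variance per site is at most

$$2e^{-2\gamma k}\sum_{j\ge1}(2j+3)^de^{-2\gamma t\left(j\lambda/(d+1)-2\right)} .$$

Since $t\ge1$, this is at most $e^{-2\gamma k}$ for a large $\lambda$ that depends only on $d$ and $\gamma$. By (11), $O(V(k))$ colors are used.

(b) Take $t=1$, and give each site one of $m$ colors independently and uniformly at random. Averaging (3) and using Lemma 3.3 and (11) bounds the variance per site by

$$\frac2m\sum_{v\in\mathbb Z^d}e^{-2\gamma\left(p-1+|v|_1/(d+1)\right)}\le\frac CmV(p+1)e^{-2\gamma p}.$$

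Here $|v|_1$ is the norm of $K_1$. This proves (6), and with it the case $k\le p+1$.

On the torus, cut $\Lambda$ into $3^d$ boxes with sides at most $\lceil L/3\rceil$. Apply (a) or (b) in each box, with a separate set of colors. For $u,y$ in one box and large $L$, we have $\delta(u-\vec p,y)=\|\vec p+y-u\|$. The same variance bounds hold with $3^d$ times as many colors. $\square$

*Proof for Theorem 3.5:* Suppose $R(m)\le C\kappa^{2k+2}$ for all small $\kappa$. Apply (5) with $\eta=0$ for even $r$ and $\eta=(\frac12,0,\dots,0)$ for odd $r$. Letting $\kappa\to0$, Fatou's lemma gives

$$m\ge\int_{\{s<k+1\}}\omega\,d\nu_\eta,\qquad s(v)=|v_1|+|v_1-p|+2\|v'\|_1 .$$

For $v'\in D_r$, the condition $s<k+1$ says that $-\epsilon<v_1<p+\epsilon$, where $2\epsilon=r+1-2\|v'\|_1$. With $\omega=1$, this line contributes $k+1-2\|v'\|_1$. On the torus, $\omega$ equals 2 for $v_1>0$ and 0 for $v_1<0$, so the line contributes $k+p+1-2\|v'\|_1$. Summing over $D_r$ and using (1) proves both lower bounds.

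For the upper bounds, let $\Gamma'\subset\mathbb Z^{d-1}$ attain $n_r$, and choose $b\in\mathbb Z^{d-1}$ with $\|b\|_1=\lceil r/2\rceil$. Since $r+1-\lceil r/2\rceil\ge\lceil r/2\rceil$, every point of $\pm b+\Gamma'$ has norm at least $\lceil r/2\rceil$. Let $\Gamma$ be generated by $\{0\}\times\Gamma'$ and $(H,b)$, so that its index is $n_rH$. Choose the parameters as follows.

- On the open lattice, $H=h$ and $\mu=(p/h)e_1$.
- On the torus, $H=h+p$ and $\mu=0$, with $L$ a multiple of the index.

Let $v=(jH,v')\in\Gamma$. In both cases, the first coordinate contributes $|j|(h+p)-p$ to $f_\mu(v)$ when $j\le-1$, and at least $p+j(h-p)$ when $j\ge0$. Hence

$$f_\mu(v)\ge p+|j|\,(\lfloor r/2\rfloor+1)+\|v'\|_1 .\tag{12}$$

If $j=0$ and $v\ne0$, then $\|v'\|_1\ge r+1$. If $|j|=1$, then $\|v'\|_1\ge\lceil r/2\rceil$. If $|j|\ge2$, the middle term is at least $r+1$. Thus $f_\mu\ge k+1$ on $\Gamma\setminus\{0\}$. Since (12) also grows linearly in $v$, the sum (4) is $O(\kappa^{2k+2})$. $\square$

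*Proof for Theorem 3.6:* Put $k'=k-\sqrt k$. By (7), $V(k')/V(k)\to1$. If $R(m)\le e^{-2\gamma k}$, the denominator in (5) tends to 1 uniformly on $\{s\le k'\}$. This gives the lower bound on the open lattice.

On the surface $s=k'$ we have

$$\|v\|=\frac{k'^2-p^2}{2k'}+\frac p{k'}v_1 .$$

So the integral of $\partial_1\|v\|$ along any chord parallel to $e_1$ is $p/k'$ times the length of the chord. It follows that $\int_{\{s\le k'\}}\omega\,dv=(1+p/k')V(k')$, which gives the lower bound on the torus.

For the upper bounds, fix $\epsilon>0$ and let $\mu=(p/k)e_1$. Let $|\cdot|$ be the norm of the ellipsoid $\mathcal E$ in (8), whose volume is $2^dV(k)$. The function $f_\mu$ is convex, equals $p$ at the origin, and equals $k$ on $\partial\mathcal E$. Therefore

$$f_\mu(v)\ge p+(k-p)|v|\qquad\text{for }|v|\ge1 .$$

In coordinates where $\mathcal E$ is the unit ball, fix a basis of a densest lattice with minimum distance $1+2\epsilon$. Round its vectors to $\mathbb Z^d$. All semiaxes of $\mathcal E$ tend to infinity, so rounding moves the basis by $o(1)$ in these coordinates. For large $k$ we obtain a sublattice $\Gamma$ with minimum norm at least $1+\epsilon$ and index

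$$n\le(1+3\epsilon)^dV(k)/\Delta_d .$$

By a volume comparison, at most $(2j+5)^d$ of its points have norm at most $2+\epsilon+j$. Thus (4) is at most

$$2e^{-2\gamma(k+\epsilon(k-p))}\sum_{j\ge0}(2j+5)^de^{-2\gamma j(k-p)}=o(e^{-2\gamma k}).\tag{13}$$

Letting $\epsilon\to0$ settles the open lattice.

On the torus we use a sawtooth tilt. Fix positive integers $q,g$ with $\tau<g/q<\tau+\epsilon$, and take $k$ so large that $p/k<g/q$. Cut the first coordinate into consecutive windows of width $w$. Let $L$ be a large multiple of $nq(q+g)w$.

Split the $n$ cosets of $\Gamma$ into $\lceil n/q\rceil$ groups of at most $q$, and number the cosets in each group from $0$. Cut coset $i$ into *runs* of $q$ consecutive windows, beginning at the windows $j\equiv i\pmod q$. Within a group, at most one run begins at each window $j$. Color that run by its group and by $j\bmod(q+g)$. This uses

$$(q+g)\lceil n/q\rceil\le(1+\tau+\epsilon+o(1))\,n$$

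colors. Let $\varphi(y)$ be $p/k$ times the offset of $y_1$ from the beginning of its run. There are two kinds of pairs in (3).

(a) If $u$ and $y$ are in the same run, their term is $e^{-2\gamma f_\mu(v)}$ for a representative $v\in\Gamma\setminus\{0\}$ of $y-u$. These pairs contribute at most (13) per site.

(b) Different runs of one color are separated by at least $g$ windows. For such pairs, $\delta(u-\vec p,y)\ge gw-p$ and $\varphi(y)-\varphi(u)\le(p/k)qw$. Their contribution per site is at most

$$2e^{2\gamma(p/k)qw}\sum_{x\in\mathbb Z^d,\ \|x\|\ge gw-p}e^{-2\gamma\|x\|}.$$

This tends to zero as $w\to\infty$, because $(p/k)q<g$.

Choosing first $w$ and then $L$ large makes the total at most $e^{-2\gamma k}$. Letting $\epsilon\to0$ completes the proof. $\square$

*Proof for Theorem 4.1:* Take $G$ with independent centered entries that attain (2). Among the $m+1$ sites $x,x+qe_1,\dots,x+mqe_1$, two have the same color. There are $N(1-o(1))$ choices of $x$, and each pair arises from at most $m$ of them.

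So at least $N(1-o(1))/m$ pairs $y\sim u$ satisfy $u-y=jqe_1$ for some $1\le j\le m$. Since $q\le jq\le2p-q$, each such pair has $\delta(u-\vec p,y)\le|p-jq|\le p-q$. The equality case of Lemma 3.1 gives the claim. $\square$

*Proof for Theorem 4.2:* Use the same $G$, and put $k'=k-\sqrt k$ and $D=(k'^2-p^2)^{1/2}$. By Lemma 3.1, at most $Ne^{-2\gamma\sqrt k}$ ordered pairs $y\sim u$ have $\delta(u-\vec p,y)\le k'$. Delete both sites of every such pair. Some slab of $2p+1$ consecutive layers in the first coordinate retains $(1-o(1))(2p+1)L^3$ sites.

Take two retained sites of equal color in this slab, ordered so that $-2p\le y_1-u_1\le0$. Then $|p+y_1-u_1|\le p$, so their projections to the transverse three-dimensional torus are more than $D$ apart.

By Hales' theorem [10], a set in $\mathbb R^3$ with minimum distance $D$ has at most $\sqrt2/D^3$ points per unit volume. Applied to the periodic extension of the projections, it shows that each color has at most $\sqrt2L^3/D^3$ retained sites in the slab. The number of colors is therefore at least $(1-o(1))(2p+1)D^3/\sqrt2$, and $D^2/(k^2-p^2)\to1$. $\square$
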